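\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dX}{d_\X}
\newcommand{\dY}{d_\Y}
\newcommand{\eps}{\epsilon}
\newcommand{\Psin}{\Psi_{\scriptscriptstyle NN}}
\newcommand{\en}{e_{\scriptscriptstyle NN}}

\title{Exact Scaling Laws For PCA-Net Trained With Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

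\begin{document}
\maketitle

\begin{abstract}
PCA-Net approximates a map between Hilbert spaces by a neural network placed between a PCA encoder and a PCA decoder. We determine how the test error of the trained method depends on the reduced dimensions $\dX,\dY$, the number $N$ of samples and the depth $L$. The data are exact, the ReLU network is fully connected and has any width above $3N$, and all of its parameters are trained to a global minimum with weight decay. For Darcy flow with an affine random coefficient whose covariance eigenvalues decay like $j^{-\alpha}$, the mean-square error is
\[
\min\big\{\dX,\ \dY,\ N^{1/(\alpha+L-1)}\big\}^{-(\alpha-1)+o(1)}
\]
when the weight decay is small, and no choice of weight decay does better. Making use of $d$ modes therefore takes $d^{\alpha+L-1}$ samples, and each additional layer lowers the rate of convergence. The result rests on a two-sided error bound valid for every square-integrable operator, and on a bound for the amount of information that a network of given norm can carry from input to output.
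\end{abstract}

\section{Introduction}
\label{sec:intro}

A data-driven surrogate for a partial differential equation (PDE) is paid for in runs of the solver that it is meant to replace. Whoever builds one has to decide how many runs to make, how many modes of the input and output to keep, and how large a network to use. This paper determines how these choices interact for PCA-Net, the method of Bhattacharya, Hosseini, Kovachki and Stuart \cite{BHKS}, which applies principal component analysis (PCA) to both spaces and trains a network between the two sets of coefficients.

Those authors proved that an accurate network exists. In their experiments, however, the trained network stopped improving as the reduced dimension grew. On linear operators it was beaten by linear regression, and more data helped only a little. They attributed this to the non-convexity of training. The first problem left open in their conclusion is to understand the relation between the reduced dimension, the amount of data and the optimization.

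We solve this problem, at the level of convergence exponents, for ReLU networks trained to global optimality with weight decay. The error saturates in the reduced dimension even though the optimization is perfect, and we find exactly where it does so. As in \cite{BHKS}, the letters $x$ and $y$ denote inputs and outputs, and $s$ denotes the spatial variable.

\begin{example}
\label{ex:darcy}
On $D=(0,1)^n$ consider the Darcy flow problem
\begin{equation}
\label{eq:darcy}
-\nabla\cdot(a(s)\nabla u(s))=f(s),\quad s\in D,\qquad u|_{\partial D}=0 .
\end{equation}
Fix $f\neq0$ and let $a=\bar a+x$, where $x$ is a cosine series with independent uniform coefficients whose variances are of order $j^{-\alpha}$. We wish to learn the map $x\mapsto u\in H_0^1(D)$. With $d$ modes one can achieve a mean-square error of about $d^{1-\alpha}$. We prove that the trained PCA-Net of depth $L$ achieves it precisely when $N\geq d^{\alpha+L-1}$, up to factors $N^{o(1)}$. Its best error from $N$ samples is thus $N^{-(\alpha-1)/(\alpha+L-1)+o(1)}$.
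\end{example}

The exponent comes from a competition between two uses of the weights. A network whose squared parameter norm is $B$ can carry about $B$ modes through its layers, and no more. With the same norm it can instead memorize $N$ arbitrary residuals of mean square $B^L/N$, because random points in an infinite-dimensional space are far apart. The minimizer learns modes until it becomes cheaper to memorize what remains. In Example \ref{ex:darcy} this happens when $B^{1-\alpha}\approx B^L/N$.

\subsection{Literature Review}

PCA and networks were combined in \cite{HU} for low-dimensional parameters and in \cite{BHKS} for maps between function spaces. Lanthaler \cite{Lan} showed that there exist PCA-Nets which approximate the affine Darcy operator at an algebraic rate, and explicitly set training aside. Lower bounds on the size of the network \cite{Lan} and on the amount of data \cite{KLM,AMP} concern the worst operator in a Lipschitz or $C^k$ class. They give no information about a particular PDE.

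For holomorphic operators, Reinhardt, Wang and Zech \cite{RWZ} bound the error of empirical risk minimizers, with mean-square rates that approach the Monte Carlo rate $N^{-1}$ for very smooth problems. Adcock, Dexter and Moraga \cite{ADM} use networks that emulate sparse polynomials to obtain, from exact data, rates which correspond to $N^{1-\alpha+\eps}$ in Example \ref{ex:darcy}. They also show that some minimizers over fully connected $\tanh$ networks attain these rates. Whether fully trainable networks can beat the Monte Carlo rate on exact data is listed as open in \cite{BFN}, and slower rates are seen in several of the experiments of \cite{dH}. The works \cite{NM,SYZ} study operator networks in the kernel regime, where the features do not move. Scaling laws for quadratic two-layer networks are derived in \cite{Gir}. We know of no earlier result that gives matching upper and lower exponents for a fully trained deep network on a fixed nonlinear PDE operator.

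Two lines of work are closest to our proofs. E, Ma and Wu \cite{EMW} bound the norm of a minimum-norm interpolant by adding a network that fits the residuals to one that approximates the target. We use the same device. They work in finite dimensions with targets of finite norm, and they prove upper bounds. Jacot \cite{Jac} and Timor, Vardi and Shamir \cite{TVS} show that weight decay biases deep networks towards low rank. In particular, \cite{Jac} bounds the singular values of the Jacobian and shows that very deep minimizers underestimate the rank of the target. A pointwise bound on the Jacobian does not by itself prevent approximation in mean square, so we replace it by the covering estimate of Lemma \ref{lem:cover}. Other borrowed tools are credited where they are used.

\subsection{Our Contribution}

We establish the following:
\begin{enumerate}
\item the exact exponent of the test error as a function of $\dX$, $\dY$, $N$ and $L$, for affine Darcy flow and for the linear elliptic problems of \cite{BHKS}, with both PCA bases computed from the training data;
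\item a two-sided bound for every square-integrable operator, which converts the rate of approximation by networks of bounded norm into the rate of learning;
\item a limit on the rate of learning in terms of the input spectrum, the depth and the compressibility of the outputs, which also applies to log-normal Darcy flow;
\item that the normalization of the input coefficients, which has no effect on what the architecture can represent, changes the exponent.
\end{enumerate}

Section \ref{sec:method} describes the method and the PDE problems. Section \ref{sec:theory} states and proves the main results, using two properties of the PDEs that are verified in Section \ref{sec:pde}. Section \ref{sec:conclusion} lists what remains open. Appendix \ref{app} contains supporting lemmas and the statements of the tools that we quote.

\section{The Method}
\label{sec:method}

\subsection{Overview}

Let $\X,\Y$ be real separable Hilbert spaces, $\mu$ a probability measure on $\X$ and $\Psi\in L^2_\mu(\X;\Y)$. The data are $y_i=\Psi(x_i)$, where $x_1,\dots,x_N$ are independent with law $\mu$. We write
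\[
\|\Phi\|_\mu^2=\E_{x\sim\mu}\|\Phi(x)\|^2,\qquad \|\Phi\|_N^2=\frac1N\sum_{i=1}^N\|\Phi(x_i)\|^2 .
\]
The following is assumed throughout.

\begin{assumption}
\label{ass}
The measure $\mu$ is the law of $x=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\phi_j$. Here $\{\phi_j\}$ is an orthonormal basis of $\X$, and $\lambda_j$ is non-increasing with $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$. The $\xi_j$ are i.i.d.\ with mean zero, variance one, a bounded density and finite moments of all orders.
\end{assumption}

Constants $c,C$ may depend on $\mu$, $\Psi$, the depth and fixed exponents such as $\eps$. They do not depend on $N$, the reduced dimensions, the width or the weight decay. Reduced dimensions and widths are deterministic functions of $N$. \emph{With high probability} means on an event whose probability tends to one as $N\to\infty$.

\subsection{PCA On Function Space}

Let $\Cov=\E\,x\otimes x$, and let $P_J$ be the orthogonal projection onto $V_J=\operatorname{span}\{\phi_1,\dots,\phi_J\}$. Let $\Cov_N=N^{-1}\sum_ix_i\otimes x_i$, with eigenvalues $\lambda_{1,N}\ge\lambda_{2,N}\ge\cdots$. The encoder $F_\X:\X\to\R^{\dX}$ returns the coefficients along the first $\dX$ eigenvectors of $\Cov_N$. The decoder is $G_\X=F_\X^*$, and $\Pi_\X=G_\X F_\X$. The maps $F_\Y,G_\Y,\Pi_\Y$ are defined in the same way from the $y_i$. We always take $\dX,\dY\le N$.

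Write $R_\Y(d)$ for the smallest mean-square error of projecting $\Psi(x)$ onto a subspace of dimension $d$. The empirical PCA space fits the data at least as well as any fixed space. Hence, as noted in \cite{BHKS},
\begin{equation}
\label{eq:tails}
\E\sum_{j>d}\lambda_{j,N}\le\sum_{j>d}\lambda_j,\qquad \E\|\Psi-\Pi_\Y\Psi\|_N^2\le R_\Y(\dY).
\end{equation}

\subsection{Neural Networks}

Fix a depth $L\ge2$ and let $\sigma(t)=\max\{t,0\}$ act entrywise. A network and its \emph{cost} are
\[
\chi_\theta(z)=W_L\sigma(\cdots\sigma(W_1z+b_1)\cdots)+b_L,\qquad
|\theta|^2=\sum_{l=1}^L\big(\|W_l\|_{HS}^2+\|b_l\|^2\big).
\]
The network that we train maps $\R^{\dX}$ to $\R^{\dY}$, and each of its $L-1$ hidden layers has width at least $3N$. For $\eta>0$, a \emph{minimizer} is any global minimizer $\hat\theta$ of
\begin{equation}
\label{eq:train}
\frac1N\sum_{i=1}^N|\chi_\theta(F_\X x_i)-F_\Y y_i|^2+\eta|\theta|^2 .
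\end{equation}
For $\eta=0$ it is any $\hat\theta$ of least cost among those that make the sum vanish. The trained PCA-Net and its error are
\[
\Psin=G_\Y\circ\chi_{\hat\theta}\circ F_\X,\qquad \en(x)=\|\Psin(x)-\Psi(x)\|.
\]

In the proofs we also use networks $\Phi:\X\to\Y$ of depth $L$ and arbitrary finite widths, defined by the same formulas. Such a network \emph{reads $J$ modes} if $W_1=W_1P_J$. A PCA-Net is a network from $\X$ to $\Y$ with the same cost as $\chi_\theta$.

Let $\Phi$ have cost at most $B$, where $B\ge1$, and put $\tilde x=(x,1)$. Every layer has Lipschitz constant at most $\sqrt B$. By induction, the $l$-th pre-activation $z_l(x)$ satisfies
\begin{equation}
\label{eq:growth}
1+\|z_l(x)\|^2\le(2B)^l\|\tilde x\|^2 .
\end{equation}
Placing two networks side by side realizes their sum or difference. The widths add, and the cost is at most twice the sum of the costs.

\subsection{PDE Setting}
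\label{sec:setting}

Let $D=(0,1)^n$, $\X=L^2(D)$ and $\Y=H_0^1(D)$ with norm $\|\nabla\cdot\|_{L^2}$. Let the $\phi_j$ be the normalized products of cosines that diagonalize the Neumann Laplacian, ordered by eigenvalue. They are uniformly bounded, and
\begin{equation}
\label{eq:jackson}
\|(I-P_J)v\|_{L^2}\le CJ^{-1/n}\|\nabla v\|_{L^2},\qquad v\in H^1(D).
\end{equation}
We consider three maps $\Psi:x\mapsto u$ defined by \eqref{eq:darcy}, each with a smoothing index $\beta$.

\begin{itemize}
\item[(P1)] \emph{Linear elliptic problem.} The coefficient $a\in L^\infty(D)$ is fixed and bounded below by a positive constant, and $f=x$. Here $\beta=1/n$.
\item[(P2)] \emph{Affine Darcy flow.} The forcing $0\ne f\in L^2(D)$ is fixed, the $\xi_j$ are uniform on $[-\sqrt3,\sqrt3]$, and $a=\bar a+Sx$. The operator $S$ is diagonal in $\{\phi_j\}$ with positive entries $\asymp j^{-\beta}$, where $\beta\ge0$. The constant $\bar a$ satisfies $\sum_j\sqrt{3\lambda_j}\|S\phi_j\|_\infty<\bar a$. Example \ref{ex:darcy} is the case $S=I$, $\beta=0$.
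\item[(P3)] \emph{Log-normal Darcy flow.} The forcing is as in (P2), the $\xi_j$ are Gaussian, and $a=e^x$. Here $\beta=0$, and we set $S=I$.
\end{itemize}

\section{Convergence Theory}
\label{sec:theory}

Throughout this section we put
\[
p=\alpha+L-1 .
\]
Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\Psi$ be the operator of (P1) or (P2), suppose that $\beta<L/2$, and put $q=\alpha+2\beta-1$. Fix $\gamma>0$, let $N^\gamma\le\dX,\dY\le N$, and define
\[
d_*=\min\{\dX,\ \dY,\ N^{1/p}\}.
\]
For every $\eps>0$ the following hold with high probability.
\begin{itemize}
\item[(a)] For every $\eta\ge0$ and every minimizer, $\en(x)^2\ge d_*^{-q-\eps}$ on a set of inputs of $\mu$-measure at least $1/2$.
\item[(b)] For every $\eta\in[0,1/N]$ and every minimizer, $\E_{x\sim\mu}\en(x)^2\le d_*^{-q+\eps}$.
\end{itemize}
\end{theorem}

\begin{remark}
Nothing is gained in the exponent by taking reduced dimensions above $N^{1/p}$, by widening the network, or by tuning $\eta$ on the data. The best mean-square rate is $N^{-q/p}$, and $q<p$ because $\beta<L/2$. For the linear problems of \cite{BHKS} one has $n=2$ and $\mu=\mathcal N(0,(-\Delta+9I)^{-2})$, so $\alpha=q=2$ and the rate is $N^{-2/(L+1)}$. With five hidden layers this is $N^{-2/7}$, whereas solving the PDE for $\phi_1,\dots,\phi_N$ gives $N^{-2}$.
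\end{remark}

\begin{remark}
The only property of the minimizer used in (a) is that its cost does not exceed that of the cheapest interpolant. A factor $N^{o(1)}$ may be allowed here. Any training algorithm with a better exponent must therefore return a network whose cost exceeds the minimum by a power of $N$.
\end{remark}

\begin{remark}
In Example \ref{ex:darcy}, rescale the input coefficients before applying PCA so that their variances become $j^{-\alpha'}$, where $\max\{1,\alpha-L\}<\alpha'\le\alpha$. This is again an instance of (P2), with the same $q$. The exponent rises to $q/(\alpha'+L-1)$, which can be brought arbitrarily close to $\min\{1,q/L\}$.
\end{remark}

Behind Theorem \ref{thm:main} is a law that holds for all operators. Define
\[
\Err(B)=\inf\{\|\Psi-\Phi\|_\mu^2:\ \Phi\text{ has cost at most }B\},\qquad
K_N=\inf_{B\ge1}\Big(\Err(B)+\frac{B^L}{N}\Big).
\]

\begin{theorem}
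\label{thm:general}
Let $\Psi\in L^2_\mu(\X;\Y)$, $\dX\ge N^{1/\alpha}$ and $\eps>0$. With high probability, every minimizer satisfies
\[
\Err\big((N^{1+\eps}K_N)^{1/L}\big)\ \le\ \E_{x\sim\mu}\en(x)^2\ \le\ N^\eps\big(K_N+R_\Y(\dY)\big).
\]
The first inequality holds for all $\eta\ge0$ and the second for $\eta\le1/N$. If $\dY=N$, the term $R_\Y(\dY)$ may be omitted.

In particular, let $\dY=N$ and $\eta\le1/N$. If $\Err(B)=B^{-\kappa+o(1)}$ with $0<\kappa<\infty$, then the mean-square error is $N^{-\kappa/(\kappa+L)+o(1)}$.
\end{theorem}

To bound $\Err$ from below we use a property of the output distribution alone. For $q>0$, call $\Psi$ \emph{$q$-incompressible} if there is $c>0$ such that, for all large $J$ and all sets $Z\subset\Y$ of at most $e^J$ points,
\begin{equation}
\label{eq:incomp}
\mu\big(\operatorname{dist}(\Psi(x),Z)\le cJ^{-q/2}\big)\le\tfrac14 .
\end{equation}

\begin{corollary}
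\label{cor:limit}
Let $\Psi\in L^2_\mu(\X;\Y)$ be $q$-incompressible with $q<p$, let $\dX\ge N^{1/\alpha}$, and let $r>q/p$. Along an infinite sequence of sample sizes, with high probability, every minimizer for every $\eta\ge0$ has $\E_{x\sim\mu}\en(x)^2\ge N^{-r}$. This applies to (P3) with $q=\alpha-1$.
\end{corollary}

The proofs have three steps. Subsection \ref{sec:interp} shows that the empirical PCA code retains the leading modes and allows cheap memorization. Subsection \ref{sec:gen} deduces bounds on the cost and the error of a minimizer. Subsection \ref{sec:info} shows that no network of that cost can be more accurate.

\subsection{PCA And Interpolation}
\label{sec:interp}

Write $Q=I-\Pi_\X$. For a deterministic bounded operator $A$ on $\X$ with values in a Hilbert space, independence of the $\xi_j$ gives $\E\|Ax\|^4\le C\|A\Cov^{1/2}\|_{HS}^4$. Therefore
\begin{equation}
\label{eq:mc}
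\E\|A(\Cov-\Cov_N)\|_{HS}^2\le\frac1N\,\E\big(\|Ax\|^2\|x\|^2\big)\le\frac CN\|A\Cov^{1/2}\|_{HS}^2 .
\end{equation}

\begin{lemma}
\label{lem:pca}
Let $\gamma,\eps>0$ and $\dX\ge N^\gamma$.
\begin{itemize}
\item[(i)] Let $J$ and a finite-rank operator $W=WP_J$ be deterministic, possibly depending on $N$, with $J/\dX\to0$. With high probability, $\|WQ\|_N^2\le N^{\eps-1}\|W\|_{HS}^2$.
\item[(ii)] There is $k$, independent of $N$, such that with high probability the vectors $z_i=P_k\Pi_\X x_i$ satisfy $\|z_i\|\le N^\eps$ and $\|z_i-z_{i'}\|\ge N^{-\eps}$ for all $i\ne i'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Applying \eqref{eq:tails} with $d=\lceil\dX/2\rceil$ gives $\E\lambda_{\dX+1,N}\le C\dX^{-\alpha}$. Hence $\|Q\Cov_N\|=\lambda_{\dX+1,N}\le\lambda_J/2$ with high probability. Since $P_J$ commutes with $\Cov$ and $Q$ commutes with $\Cov_N$,
\[
P_JQ=\Cov^{-1}P_J(\Cov-\Cov_N)Q+\Cov^{-1}(P_JQ)\Cov_N .
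\]
On the event above we may iterate this identity, and the remainder tends to zero geometrically. We obtain
\[
\|WQ\|_N=\|WP_JQ\Cov_N^{1/2}\|_{HS}\le\sum_{r\ge0}\Big(\frac{\lambda_J}2\Big)^{r+1/2}\|W\Cov^{-r-1}P_J(\Cov-\Cov_N)\|_{HS}.
\]
By \eqref{eq:mc}, the $r$-th term has expectation at most $C2^{-r}N^{-1/2}\|W\|_{HS}$. Markov's inequality proves (i).

(ii) We may assume that $2\eps<\min\{1/4,\gamma\alpha\}$. Fix $k>2/\eps$. Since $\|x\|$ has all moments, $\max_i\|x_i\|\le N^\eps$ with high probability. Since $P_kx$ has a bounded density, the probability that $\|P_k(x_i-x_{i'})\|\le3N^{-\eps}$ for some $i\neq i'$ is at most $CN^{2-k\eps}$, which tends to zero. Finally, Weyl's inequality and \eqref{eq:mc} give, with high probability,
\[
\|P_kQ\|\le\frac{\|\Cov Q\|}{\lambda_k}\le\frac{\lambda_{\dX+1}+2\|\Cov-\Cov_N\|}{\lambda_k}\le C(N^{-\gamma\alpha}+N^{-1/4}).
\]
Thus $\|z_i-P_kx_i\|\le N^{-\eps}$ for all $i$, and (ii) follows.
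\end{proof}

The next lemma shows that separated points can be given arbitrary values at a cost that depends on the sum of their squares, whatever the dimension of their span. The eigenvalue estimate uses a standard argument with Hermite expansions; see \cite{NMM}.

\begin{lemma}
\label{lem:memo}
Let $M\ge1$ and $k<N$. Let $z_1,\dots,z_N\in\R^k$ satisfy $|z_i|\le M$ and $|z_i-z_{i'}|\ge1/M$ for $i\ne i'$. For any $e_1,\dots,e_N\in\Y$ there is a network of depth $L$ and width at most $2N$, with output weights in $\operatorname{span}\{e_i\}$ and no output bias, that maps each $z_i$ to $e_i$ and has cost at most
\[
Ck\Big(M^{15}(\log2N)^{5/2}\sum_{i=1}^N\|e_i\|^2\Big)^{1/L}.
\]
\end{lemma}

\begin{proof}
Put $\tilde z_i=(z_i,1)$ and $\varrho_{ii'}=\tilde z_i\cdot\tilde z_{i'}/(|\tilde z_i||\tilde z_{i'}|)$. For $w\in\R^{k+1}$ let $v(w)=(\sigma(w\cdot\tilde z_i))_{i\le N}$. If $w$ is a standard Gaussian vector, then
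\[
\E\,v(w)_iv(w)_{i'}=|\tilde z_i||\tilde z_{i'}|\sum_{r\ge0}\sigma_r^2\varrho_{ii'}^{\,r},
\]
where $\sigma_r$ are the coefficients of $\sigma$ in the normalized Hermite basis. For even $r\ge2$ we have $\sigma_r^2=((r-3)!!)^2/(2\pi r!)\ge cr^{-5/2}$. Every matrix $(\varrho_{ii'}^{\,r})$ is positive semidefinite. By Lagrange's identity, for $i\ne i'$,
\[
1-\varrho_{ii'}^2\ge\frac{|z_i-z_{i'}|^2}{(1+M^2)^2}\ge\frac1{4M^6}.
\]
Take the least even $r\ge8M^6\log2N$. The off-diagonal entries $\varrho_{ii'}^{\,r}$ are then at most $1/(2N)$, so $(\varrho_{ii'}^{\,r})\succeq I/2$. Hence
\[
\E\,v(w)v(w)^T\succeq\tau I,\qquad \tau=c(M^6\log2N)^{-5/2}.
\]

By the law of large numbers and the homogeneity of $\sigma$, there are $T>2N$ vectors $w_t$ with $H:=\sum_tv(w_t)v(w_t)^T\succeq\tau I/2$ and $\sum_t|w_t|^2\le2(k+1)$. Apply Lemma \ref{lem:bdm} to the vectors $H^{-1/2}v(w_t)$ and $w_t$, and absorb the square roots of the resulting weights into the $w_t$. At most $2N$ vectors remain, and they satisfy
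\[
\sum_tv(w_t)v(w_t)^T\succeq c\tau I,\qquad\sum_t|w_t|^2\le2(k+1).
\]
The system $\sum_ta_t\sigma(w_t\cdot\tilde z_i)=e_i$, $i\le N$, therefore has a solution $a_t\in\operatorname{span}\{e_i\}$ with
\[
A^2:=\sum_t\|a_t\|^2\le C\tau^{-1}\sum_i\|e_i\|^2 .
\]

These are the last two layers. If $L>2$, the first layer computes $(\sigma(\tilde z),\sigma(-\tilde z))$, the next $L-3$ layers copy this vector, and $w_t$ is replaced by $(w_t,-w_t)$. Each of the first $L-1$ layers has cost at most $4(k+1)$, and only the first has biases. We may assume $A>0$. Multiplying each of these layers by $A^{1/L}$ and the last by $A^{1/L-1}$ leaves the function unchanged and gives a cost of at most $CkA^{2/L}$.
\end{proof}

\subsection{Neural Networks And Generalization}
\label{sec:gen}

We now compare a minimizer with an arbitrary deterministic network.

\begin{proposition}
\label{prop:oracle}
Let $\gamma,\eps>0$ and $\dX\ge N^\gamma$. For each $N$ let $\Phi$ be a deterministic network that reads $J$ modes and has cost at most $B$, where $J/\dX\to0$ and $B\ge1$. Put $K=\|\Psi-\Phi\|_\mu^2+B^L/N$. With high probability, minimizers exist for all $\eta\ge0$, and all of them satisfy
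\begin{equation}
\label{eq:cost}
|\hat\theta|^{2L}\le N^{1+\eps}K .
\end{equation}
Those with $\eta\le1/N$ also satisfy
\begin{equation}
\label{eq:risk}
\|\Psin-\Psi\|_\mu^2\le N^\eps\big(K+R_\Y(\dY)\big),
\end{equation}
where $R_\Y(\dY)$ may be omitted if $\dY=N$.
\end{proposition}

\begin{proof}
Since $\eps$ is arbitrary, it is enough to prove both bounds with a fixed multiple of $\eps$. By Lemma \ref{lem:width} we may assume that $\Phi$ has width at most $N$, at the price of a constant factor in $K$. The network $\Pi_\Y\circ\Phi\circ\Pi_\X$ is a PCA-Net of cost at most $B$. Its residuals $e_i=\Pi_\Y(y_i-\Phi(\Pi_\X x_i))$ satisfy
\[
\frac1N\sum_i\|e_i\|^2\le2\|\Psi-\Phi\|_N^2+2B^{L-1}\|W_1Q\|_N^2\le CN^\eps K
\]
with high probability, by Markov's inequality and Lemma \ref{lem:pca}(i).

Apply Lemma \ref{lem:memo} to these residuals, with $M=N^\eps$ and the points of Lemma \ref{lem:pca}(ii). The map $F_\X x\mapsto P_k\Pi_\X x$ is a linear contraction, so the resulting network is a PCA-Net with no greater cost. Add it to $\Pi_\Y\circ\Phi\circ\Pi_\X$. The sum has width at most $3N$ and zero training loss. Since $B^L\le NK$, for large $N$ its cost is at most
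\[
B':=(N^{1+17\eps}K)^{1/L}.
\]
Comparison with this interpolant shows that every minimizer has $|\hat\theta|^2\le B'$ and $\|\Psin-\Pi_\Y\Psi\|_N^2\le\eta B'$. This proves \eqref{eq:cost}.

If $\eta\le1/N$, then $\eta B'\le B'^L/N=N^{17\eps}K$. We also have
\[
\|\Psin-\Phi\|_N\le\|\Psin-\Pi_\Y\Psi\|_N+\|\Pi_\Y\Psi-\Psi\|_N+\|\Psi-\Phi\|_N .
\]
By \eqref{eq:tails}, the square of the middle term is at most $N^\eps R_\Y(\dY)$ with high probability. It is zero if $\dY=N$. The network $\Psin-\Phi$ has cost at most $4B'$, so Lemma \ref{lem:uniform} gives
\[
\|\Psin-\Phi\|_\mu^2\le CN^{18\eps}K+CN^\eps R_\Y(\dY).
\]
Together with $\|\Phi-\Psi\|^2_\mu\le K$, this proves \eqref{eq:risk}. None of the events used depends on $\eta$ or on the choice of minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume $\eps<1$. Choose $B\ge1$ and a network $\Phi_0$ of cost at most $B$ with $\|\Psi-\Phi_0\|_\mu^2+B^L/N\le2K_N$. Let $J=\lceil N^{(1-\eps/3)/\alpha}\rceil$ and $\Phi=\Phi_0\circ P_J$. Then
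\[
\|\Phi-\Phi_0\|_\mu^2\le B^{L-1}\,\E|W_1(I-P_J)x|^2\le B^L\lambda_{J+1}\le CN^{\eps/3}K_N .
\]
Apply Proposition \ref{prop:oracle} with $\eps/3$. The upper bound follows from \eqref{eq:risk}. The lower bound follows from \eqref{eq:cost} and the definition of $\Err$. If $\Err(B)=B^{-\kappa+o(1)}$, then $K_N=N^{-\kappa/(\kappa+L)+o(1)}$ and $(NK_N)^{1/L}=N^{1/(\kappa+L)+o(1)}$, so the exponents of the two bounds agree as $\eps\to0$.
\end{proof}

\subsection{Neural Networks And Information}
\label{sec:info}

Outside its $k$ leading singular directions, a layer of cost $B$ has gain at most $\sqrt{B/k}$. If we record the signal in those directions at every layer, then the part of the input that has not been recorded is multiplied by this gain $L$ times. This gives a short description of the output which does not depend on the width.

\begin{lemma}
\label{lem:cover}
Let $\Phi$ have cost at most $B$, where $B\ge1$. Let $k\ge1$ be an integer and $\delta\in(0,1]$. There is a set $Z\subset\Y$ of at most $(CB^L/\delta)^{(L+1)k}$ points such that
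\[
\mu\Big(\operatorname{dist}(\Phi(x),Z)\le\delta+C(B^Lk^{-p})^{1/2}\Big)\ge\frac78 .
\]
If $W_1$ or $W_L$ has rank at most $k$, the term $C(B^Lk^{-p})^{1/2}$ may be omitted.
\end{lemma}

\begin{proof}
By Markov's inequality, the set
\[
\Omega=\{x:\|x\|\le C,\ \|(I-P_k)x\|\le Ck^{(1-\alpha)/2}\}
\]
has measure at least $7/8$ for a suitable $C$. Let $E_l$ be the orthogonal projection onto the $k$ leading left singular vectors of $W_l$, or onto its range if its rank is smaller. Then $g_l:=\|(I-E_l)W_l\|\le\sqrt{B/k}$. By \eqref{eq:growth}, for $x\in\Omega$ the vector
\[
\big(P_kx,\ E_1z_1(x),\ \dots,\ E_Lz_L(x)\big)
\]
lies in a ball of radius $CB^{L/2}$ in a space of dimension at most $(L+1)k$. Partition this ball into at most $(CB^L/\delta)^{(L+1)k}$ cells of diameter at most $\delta'=\delta/((L+1)B^{L/2})$. For each cell that is attained, choose one $x'\in\Omega$ attaining it, and put $\Phi(x')$ into $Z$.

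Suppose that $x,x'\in\Omega$ belong to the same cell. Put $\Delta_0=\|x-x'\|$ and $\Delta_l=\|z_l(x)-z_l(x')\|$. Split each difference by the corresponding projection. Since $\sigma$ is $1$-Lipschitz,
\[
\Delta_0\le\delta'+Ck^{(1-\alpha)/2},\qquad\Delta_l\le\delta'+g_l\Delta_{l-1}.
\]
As $z_L=\Phi$, this gives $\|\Phi(x)-\Phi(x')\|\le\delta+Cg_1\cdots g_Lk^{(1-\alpha)/2}$. The product $g_1\cdots g_L$ is at most $(B/k)^{L/2}$, and it vanishes if some layer has rank at most $k$.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $\Psi$ be $q$-incompressible with $q<p$, and let $\eps,A>0$. The following holds for all large integers $k$. Let $\Phi$ have cost at most $B\in[1,k^A]$. Suppose that $B^L\le k^{p-q-\eps}$, or that $W_1$ or $W_L$ has rank at most $k$. Then
\[
\mu\big(\|\Phi(x)-\Psi(x)\|^2\ge k^{-q-\eps}\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:cover} with $\delta=k^{-q}$. The set $Z$ has at most $e^J$ points, where $J=\lceil Ck\log k\rceil$. With probability at least $7/8$, the point $\Phi(x)$ lies within $k^{-q}+Ck^{-(q+\eps)/2}=o(J^{-q/2})$ of $Z$. With probability at least $3/4$, the point $\Psi(x)$ is farther than $cJ^{-q/2}$ from $Z$. When both events occur, the squared error is at least $c(k\log k)^{-q}\ge k^{-q-\eps}$.
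\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Propositions \ref{prop:approx} and \ref{prop:incomp} below. Since $\log d_*\asymp\log N$, it suffices to prove both claims with $\eps$ replaced by a multiple of itself that depends only on $p,q,\gamma$. We may assume $\eps<\min\{1/2,(p-q)/2\}$.

Put $J=\lfloor\min\{\dX,N^{1/p}\}^{1-\eps}\rfloor$, and take the network $\Phi$ of Proposition \ref{prop:approx}. Since $J^p\le N$, the quantity $K$ of Proposition \ref{prop:oracle} satisfies
\[
K\le C\big(J^{-q}+J^{p-q}/N\big)\le CJ^{-q}.
\]
Claim (b) follows from \eqref{eq:risk} and the bound $R_\Y(\dY)\le\dY^{-q+o(1)}$.

For (a), note first that \eqref{eq:cost} gives $|\hat\theta|^2\le N$ for large $N$. If $d_*$ equals $\dX$ or $\dY$, then the first or the last layer of $\Psin$ has rank at most $d_*$, and Lemma \ref{lem:lower} applies with $k=d_*$. Otherwise $d_*=N^{1/p}$, and \eqref{eq:cost} reads
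\[
|\hat\theta|^{2L}\le Cd_*^{\,p-q+(p+q)\eps}.
\]
This is at most $k^{p-q-\eps}$ for $k=\lceil d_*^{1+C'\eps}\rceil$, where $C'=2(p+q+2)/(p-q)$. Lemma \ref{lem:lower} applies again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Lemma \ref{lem:lower}, with $k=\lceil B^{L/(p-q-\eps)}\rceil$ and $\eps$ arbitrarily small, shows that
\begin{equation}
\label{eq:Elower}
\Err(B)\ge B^{-Lq/(p-q)-o(1)}.
\end{equation}
We may assume $r<1$. Since $r>q/p$, we can fix $\eps\in(0,1)$ such that $q(1-r+3\sqrt\eps)<r(p-q)$. Put $B_N=(N^{1+\eps}K_N)^{1/L}\ge1$. By Theorem \ref{thm:general}, it suffices to show that $\Err(B_N)>N^{-r}$ for infinitely many $N$.

Suppose this fails. For large $N$ and any $N'$, using $B_N$ in the definition of $K_{N'}$ gives
\[
N'K_{N'}\le N'N^{-r}+N^\eps\cdot NK_N .
\]
Let $\ell=\limsup\log(NK_N)/\log N\in[0,1]$. Taking $N=\lceil N'^{\,1/(1+\sqrt\eps)}\rceil$ and letting $N'\to\infty$, we find
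\[
(1+\sqrt\eps)\ell\le\max\{1+\sqrt\eps-r,\ \eps+\ell\}.
\]
Thus $\ell\le1-r+\sqrt\eps$, and $B_N^L\le N^{1-r+3\sqrt\eps}$ for large $N$. Now \eqref{eq:Elower} and the monotonicity of $\Err$ give $\Err(B_N)>N^{-r}$, a contradiction. The hypotheses are verified for (P3) in Proposition \ref{prop:incomp}.
\end{proof}

\section{Elliptic Problems}
\label{sec:pde}

It remains to verify two properties of the operators in Subsection \ref{sec:setting}. Throughout this section $q=\alpha+2\beta-1$, so that $p-q=L-2\beta$.

\begin{proposition}
\label{prop:approx}
Consider (P1) or (P2) with $\beta<L/2$. For every $J$ there is a network $\Phi$ that reads $J$ modes, has cost at most $CJ^{(p-q)/L}$, and satisfies $\|\Psi-\Phi\|_\mu^2\le CJ^{-q}$. Moreover $R_\Y(d)\le d^{-q+o(1)}$.
\end{proposition}

\begin{proposition}
\label{prop:incomp}
In each of (P1), (P2) and (P3), the operator $\Psi$ is square-integrable and $q$-incompressible.
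\end{proposition}

Incompressibility will follow from a volume estimate. For $x-x'\in V_J$, let $|\xi-\xi'|$ be the Euclidean distance between the coordinate sequences of $x$ and $x'$ in Assumption \ref{ass}.

\begin{lemma}
\label{lem:volume}
Let $\mu(\Omega)\ge15/16$. Suppose that, for all large $J$ and every $y\in\Psi(\Omega)$, there is a subspace $E\subset V_J$ of dimension at least $cJ$ such that
\begin{equation}
\label{eq:stab}
|\xi-\xi'|\le CJ^{(q+1)/2}\big(\|\Psi(x)-y\|+\|\Psi(x')-y\|\big)
\end{equation}
whenever $x,x'\in\Omega$ and $x-x'\in E$. Then $\Psi$ is $q$-incompressible.
\end{lemma}

\begin{proof}
The set $\Omega'=\Omega\cap\{\sum_{j\le J}\xi_j^2\le16J\}$ has measure at least $7/8$. Fix a ball in $\Y$ of radius $\delta J^{-q/2}$, with $\delta<1$, and let $A$ be the set of $x\in\Omega'$ that $\Psi$ maps into it. If $A$ is not empty, choose $y\in\Psi(A)$ and the corresponding $E$. Let $m=\dim E$.

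Freeze the $\xi_j$ with $j>J$, and regard $A$ and $E$ as subsets of $\R^J$ in the remaining coordinates. By \eqref{eq:stab}, each section of $A$ parallel to $E$ has diameter at most $C\delta\sqrt J$. The projection of $A$ onto $E^\perp$ lies in a ball of radius $4\sqrt J$. A ball of radius $t\sqrt J$ in dimension $i\le J$ has volume at most $(2\pi e\,t^2J/i)^{i/2}\le C^Jt^i$. The density of $(\xi_1,\dots,\xi_J)$ is at most $C^J$. Fubini's theorem gives $\mu(A)\le C^J\delta^m\le C^J\delta^{cJ}$, which is at most $e^{-2J}$ for a small fixed $\delta$. The probability that $\Psi(x)$ lies in a union of $e^J$ such balls is therefore at most $1/8+e^{-J}\le1/4$.
\end{proof}

In both subsections below we divide $D$ into cubes $D_k$ of side $h$, where $1/h=\lfloor c_0J^{1/n}\rfloor$ and $c_0$ is a small constant. The function $\zeta_k\in C_c^\infty(D_k)$ is a translated and rescaled copy of a fixed radial bump, normalized by $\|\nabla\zeta_k\|_{L^2}=1$.

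\subsection{Linear Solution Map}

\begin{proof}[Proof of Propositions \ref{prop:approx} and \ref{prop:incomp} for (P1)]
The map $\Psi$ is linear, with $\|\Psi v\|\asymp\|v\|_{H^{-1}}$. By \eqref{eq:jackson} and duality, $\|\Psi\phi_j\|\le Cj^{-\beta}$. Hence
\[
\|\Psi-\Psi P_J\|_\mu^2=\sum_{j>J}\lambda_j\|\Psi\phi_j\|^2\le CJ^{-q},
\]
which also bounds $R_\Y(J)$. To realize $\Psi P_J$, carry the positive and negative parts of $\langle x,\phi_j\rangle$ through the hidden layers, multiplying by $j^{-\beta/L}$ in each. Use the output weights $\pm j^{\beta(L-1)/L}\Psi\phi_j$. The cost is at most $C\sum_{j\le J}j^{-2\beta/L}\le CJ^{(p-q)/L}$.

Every $w\in\operatorname{span}\{\zeta_k\}$ has $\|w\|_{L^2}=ch\|\nabla w\|_{L^2}$. If $c_0$ is small, \eqref{eq:jackson} shows that $v=P_Jw$ satisfies $\|v\|_{L^2}\ge\|w\|_{L^2}/2$. These $v$ therefore form a subspace $E\subset V_J$ of dimension $h^{-n}\ge cJ$, and
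\[
\|v\|_{H^{-1}}\ge\frac{\langle v,w\rangle}{\|\nabla w\|_{L^2}}=\frac{\|v\|_{L^2}^2}{\|\nabla w\|_{L^2}}\ge ch\|v\|_{L^2}.
\]
If $x-x'=v\in E$, then $|\xi-\xi'|\le\lambda_J^{-1/2}\|v\|_{L^2}\le CJ^{\alpha/2+\beta}\|\Psi x-\Psi x'\|$. This gives \eqref{eq:stab} with $\Omega=\X$.
\end{proof}

\subsection{Darcy Flow}

The approximation argument passes from Fourier representations to networks, as in \cite{Bar}. Barron regularity of the affine problem in the normalized variables $\xi_j$ is proved in \cite{CGHL}. We need to track the cost in the unnormalized variables that the network receives, and we do this directly.

\begin{proof}[Proof of Proposition \ref{prop:approx} for (P2)]
Write $a=\bar a+\sum_jt_j\psi_j$, where $t_j=\xi_j/\sqrt3\in[-1,1]$ and $\psi_j=\sqrt{3\lambda_j}S\phi_j$. Put $\rho_j=\|\psi_j\|_\infty/\bar a\asymp j^{-(q+1)/2}$. By assumption $\rho=\sum_j\rho_j<1$, and in particular $q>1$. Cohen, DeVore and Schwab \cite{CDS} proved that, for a uniformly elliptic affine problem with $(\rho_j)\in\ell^r$ and $r<1$, the $\Y$-norms of the coefficients of $u$ in the orthonormal Legendre basis belong to $\ell^r$. Keeping the $d$ largest gives $R_\Y(d)\le Cd^{1-2/r}$ for every $r\in(2/(q+1),1)$. This is the last claim.

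Define $T_j$ on $\Y$ by $\bar a\int\nabla T_jv\cdot\nabla w=-\int\psi_j\nabla v\cdot\nabla w$ for all $w\in\Y$. Then $\|T_j\|\le\rho_j$. If $u_0$ is the solution for $a=\bar a$, we have the absolutely convergent series
\begin{equation}
\label{eq:neumann}
u(t)=\sum_{r\ge0}\ \sum_{j_1,\dots,j_r}t_{j_1}\cdots t_{j_r}\,T_{j_1}\cdots T_{j_r}u_0 .
\end{equation}
In particular $\|\partial u/\partial t_j\|\le C\rho_j$. By the Efron--Stein inequality, resampling all $t_j$ with $j>J$ changes $u$ by at most $C\sum_{j>J}\rho_j^2\le CJ^{-q}$ in mean square. We may therefore freeze these variables at suitable values in $[-1,1]$, with mean-square error at most $CJ^{-q}$. It remains to realize the resulting function of $t_1,\dots,t_J$.

The first $L-2$ layers, if there are any, compute the positive and negative parts of
\[
v_j=j^{-\beta(L-2)/L}\langle x,\phi_j\rangle,\qquad j\le J,
\]
as in the linear case. Their cost is at most $C\Sigma_J$, where $\Sigma_J=\sum_{j\le J}j^{-2\beta/L}$. We have $t_j=m_jv_j$ with constants $m_j>0$ that satisfy $\rho_jm_j\le Cj^{-2\beta/L}$. Put $m_j=0$ for $j>J$.

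Choose $\delta>0$ with $(1+\delta)\rho<1$. The triangle wave of period $4(1+\delta)$ that equals $t$ for $|t|\le1+\delta$ has Fourier coefficients whose moduli sum to $1+\delta$. Convolve it with a smooth even probability density supported in $[-\delta,\delta]$. This produces a complex measure $\nu$, of total variation at most $1+\delta$ and with finite second moment, such that
\[
t=\int e^{i\omega t}\,d\nu(\omega),\qquad|t|\le1 .
\]
Insert this formula for each factor of a monomial in \eqref{eq:neumann} that is not frozen. The monomial becomes a superposition of functions $e^{i\tau}$, where
\[
\tau=\sum_{l:\,j_l\le J}\omega_lm_{j_l}v_{j_l},\qquad|\tau|\le M:=1+\sum_{l:\,j_l\le J}|\omega_l| .
\]
On $[-M,M]$, Taylor's formula gives
\[
e^{i\tau}=e^{-iM}\sigma(1)+ie^{-iM}\sigma(\tau+M)-\int_{-M}^Me^{ib}\sigma(\tau-b)\,db .
\]
The coefficients on the right have total modulus at most $4M$. The weights and bias of each neuron have norm at most $CM(1+\sum_lm_{j_l})$. The integral of $M^2$ against the product of the measures $|\nu|$ is at most $C(1+r)^2(1+\delta)^r$.

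Taking real parts, we have written the function as an integral of neurons against a positive measure $\pi$, with output weights $\omega_{\rm out}\in\Y$ and with input weights and bias $\omega_{\rm in}$, such that
\begin{align*}
\int\|\omega_{\rm out}\||\omega_{\rm in}|\,d\pi
&\le C\sum_{r\ge0}(1+r)^2(1+\delta)^r\sum_{j_1,\dots,j_r}\rho_{j_1}\cdots\rho_{j_r}\Big(1+\sum_{l=1}^rm_{j_l}\Big)\\
&=C\sum_{r\ge0}(1+r)^2(1+\delta)^r\Big(\rho^r+r\rho^{r-1}\sum_{j\le J}\rho_jm_j\Big)\le C\Sigma_J .
\end{align*}
Lemma \ref{lem:width} replaces the integral by a finite layer with arbitrarily small error. The total cost is at most $C\Sigma_J\le CJ^{(p-q)/L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:incomp} for (P2) and (P3)]
In both problems $Sx$ is almost surely continuous on $\overline D$. In (P2) its series converges uniformly. In (P3) this follows from Kolmogorov's criterion, because $\alpha>1$ and $|\phi_j(s)-\phi_j(s')|\le C\min\{1,j^{1/n}|s-s'|\}$. The operator $\Psi$ is bounded in (P2), and it is square-integrable in (P3) by Fernique's theorem.

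By tightness, choose $\Omega$ in the support of $\mu$ such that $\mu(\Omega)\ge15/16$ and $S\Omega$ is compact in $C(\overline D)$. There is then $\Lambda\ge1$ such that, for $x,x'\in\Omega$ with coefficients $a,a'$,
\begin{equation}
\label{eq:mono}
\Lambda^{-1}\le a\le\Lambda,\qquad a-a'=\vartheta\,S(x-x')\quad\text{for a function }\vartheta\text{ with }\Lambda^{-1}\le\vartheta\le\Lambda .
\end{equation}
The set $\Psi(\Omega)$ is compact in $\Y$, and it does not contain $0$ because $f\ne0$.

Let $y\in\Psi(\Omega)$, and let $g_k$ be the average of $\nabla y$ over $D_k$. Compactness has two consequences, both uniform in $y$. First, the functions $|\nabla y|^2$ are uniformly integrable with integrals bounded below, so $\{|\nabla y|\ge2c_1\}$ has volume at least $c_1$ for some $c_1>0$. Second, $\sum_k\int_{D_k}|\nabla y-g_k|^2\to0$ as $h\to0$. Given $\delta>0$, call $D_k$ \emph{good} if
\[
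|g_k|\ge c_1,\qquad\int_{D_k}|\nabla y-g_k|^2\le\delta^2h^n .
\]
By Chebyshev's inequality, at least $c_1h^{-n}/2$ cubes are good when $h$ is small.

For a linear combination $w=\sum_kw_k\zeta_k$ over the good cubes, put
\[
z=\nabla y\cdot\nabla w,\qquad\bar z=\sum_kw_k\,g_k\cdot\nabla\zeta_k,\qquad v=P_J\bar z .
\]
The supports of the $\zeta_k$ are disjoint. Radial symmetry gives $\|g_k\cdot\nabla\zeta_k\|_{L^2}=|g_k|/\sqrt n$, and scaling gives $\|\nabla\zeta_k\|_\infty\le Ch^{-n/2}$ and $\|\nabla^2\zeta_k\|_{L^2}\le C/h$. Using \eqref{eq:jackson} for the last estimate, we obtain
\[
\|\bar z\|_{L^2}\ge\frac{c_1}{\sqrt n}\|w\|_\Y,\qquad\|z-\bar z\|_{L^2}\le C\delta\|w\|_\Y,\qquad\|\bar z-v\|_{L^2}\le Cc_0\|\bar z\|_{L^2},
\]
with $C$ independent of $\delta$ and $c_0$. Fix $\delta$ and $c_0$ so small that
\begin{equation}
\label{eq:close}
\|z-v\|_{L^2}\le\frac{\|v\|_{L^2}}{2\Lambda^2},\qquad\|v\|_{L^2}\ge c\|w\|_\Y .
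\end{equation}
The vectors $S^{-1}v$ then form a subspace $E\subset V_J$ of dimension at least $cJ$.

Let $x,x'\in\Omega$ satisfy $S(x-x')=v$, and let $u,u'$ be the two solutions. By \eqref{eq:mono} and \eqref{eq:close},
\[
\int(a-a')z=\int\vartheta v^2+\int\vartheta v(z-v)\ge\frac{\|v\|_{L^2}^2}{2\Lambda}.
\]
On the other hand, $\int a\nabla u\cdot\nabla w=\int a'\nabla u'\cdot\nabla w$, so
\[
\int(a-a')z=\int a\nabla(y-u)\cdot\nabla w-\int a'\nabla(y-u')\cdot\nabla w\le\Lambda\|w\|_\Y\big(\|u-y\|+\|u'-y\|\big).
\]
Hence $\|v\|_{L^2}\le C(\|u-y\|+\|u'-y\|)$. Since $|\xi-\xi'|\le CJ^{\alpha/2+\beta}\|v\|_{L^2}$, this is \eqref{eq:stab}, and Lemma \ref{lem:volume} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the elliptic problems (P1) and (P2), a PCA-Net trained to global optimality with weight decay makes use of $N^{1/(\alpha+L-1)}$ modes, however many more it is given. The limit is set by the input spectrum and the depth. It persists with exact data, unlimited width and perfect optimization. Reducing the depth raises the exponent, and so does partially whitening the inputs.

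Several questions remain. Our theorems concern exponents at fixed depth, for ReLU networks of nearly minimal norm. They do not show that stochastic gradient descent finds such networks. Nor are they quantitative predictions for the experiments of \cite{BHKS}, which use another activation and a few thousand samples. For log-normal Darcy flow we proved only the lower bound, along a sequence of sample sizes and with $\log a$ as the input. The piecewise constant coefficients of \cite{BHKS} do not satisfy Assumption \ref{ass}. Finally, it would be valuable to find a penalty under which every minimizer over a fully connected network attains the rate of sparse polynomial approximation.

\appendix

\section{Supporting Lemmas}
\label{app}

The first lemma is a case of the dual set spectral-Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail. It is what allows the width to be linear in $N$.

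\begin{lemma}[\cite{BDM}]
\label{lem:bdm}
Let $T>2N$, let $v_1,\dots,v_T\in\R^N$ satisfy $\sum_tv_tv_t^T=I$, and let $w_1,\dots,w_T$ be vectors in a Euclidean space. There are weights $\pi_t\ge0$, at most $2N$ of them non-zero, such that
\[
\sum_t\pi_tv_tv_t^T\succeq(1-2^{-1/2})^2I,\qquad\sum_t\pi_t|w_t|^2\le\sum_t|w_t|^2 .
\]
\end{lemma}

The second is Maurey's sampling argument, applied one layer at a time; compare \cite{Bar,BK}.

\begin{lemma}
\label{lem:width}
Let $\Phi$ read $J$ modes and have cost at most $B$, where $B\ge1$. For every $m$ there is a network $\Phi'$ of width at most $m$ with the same two properties, such that $\|\Phi-\Phi'\|_\mu^2\le CB^L/m$. This remains true if the last hidden layer of $\Phi$ is an integral of neurons, provided that its incoming and outgoing parameters together are assigned the cost $2\int\|\omega_{\rm out}\||\omega_{\rm in}|\,d\pi$.
\end{lemma}

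\begin{proof}
Treat the hidden layers $l=1,\dots,L-1$ in order. Let $\tilde h$ be the input of layer $l$ with a coordinate $1$ appended. The layer contributes $\sum_ka_k\sigma(w_k\cdot\tilde h)$ to $z_{l+1}$, where the $w_k$ are the rows of $(W_l,b_l)$ and the $a_k$ are the columns of $W_{l+1}$. Put $A=\sum_k\|a_k\|\|w_k\|$. If $A=0$, set these parameters to zero. Otherwise draw $m$ indices independently with probabilities $\|a_k\|\|w_k\|/A$, and replace the layer by the sampled neurons, with $a_k$ and $w_k$ both rescaled to norm $\sqrt{A/m}$.

The new neurons cost $2A\le\sum_k(\|a_k\|^2+\|w_k\|^2)$, so the total cost does not increase. The new value of $z_{l+1}$ is unbiased, with variance at most $A^2\|\tilde h\|^2/m$. By \eqref{eq:growth} and the Lipschitz bounds for the later layers, the expected squared change in the output is at most
\[
B^{L-l-1}\cdot B^2(2B)^{l-1}\,\E\|\tilde x\|^2/m\le CB^L/m .
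\]
Fix a draw that attains this bound and proceed to the next layer. For an integral of neurons, sample from the measure proportional to $\|\omega_{\rm out}\||\omega_{\rm in}|\,d\pi$.
\end{proof}

The last lemma combines two published results. For a class of real functions, let $\mathfrak R_N$ be the supremum of its empirical Rademacher complexity over all samples of size $N$.

Golowich, Rakhlin and Shamir \cite[Thm.~1]{GRS} consider real-valued ReLU networks of depth $L$ without biases, whose weight matrices have Frobenius norm at most one. On inputs of norm at most $M$, and for all widths, they prove that $\mathfrak R_N\le M(\sqrt{2L\log2}+1)/\sqrt N$.

The bound of Srebro, Sridharan and Tewari \cite[Thm.~1]{SST}, applied to the loss $t^2$, implies the following for any class bounded by $M$. With probability at least $1-1/N$, every $g$ in the class satisfies
\begin{equation}
\label{eq:sst}
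\|g\|_\mu^2\le2\|g\|_N^2+C\Big(\mathfrak R_N^2\log^3N+\frac{M^2\log N}{N}\Big).
\end{equation}

\begin{lemma}
\label{lem:uniform}
Let $\eps>0$. With high probability, for every $B\ge1$ and every network $\Phi:\X\to\Y$ of cost at most $B$,
\[
\|\Phi\|_\mu^2\le2\|\Phi\|_N^2+CN^{\eps-1}B^L .
\]
\end{lemma}

\begin{proof}
Consider the real functions $g(x)=U_L\sigma(\cdots\sigma(U_1\tilde x))$ with $\|U_l\|_{HS}\le1$ for all $l$. They satisfy $|g(x)|\le\|\tilde x\|$. Put $M=N^{\eps/4}$, and multiply each $g$ by the indicator of $\{\|\tilde x\|\le M\}$. This amounts to replacing the larger inputs $\tilde x$ by zero. A finite sample spans a finite-dimensional space, so \cite{GRS} gives $\mathfrak R_N\le CM/\sqrt N$ for the truncated class. Since $\|x\|$ has all moments, truncation changes $\|g\|_\mu^2$ by at most $1/N$ for large $N$. By \eqref{eq:sst} and homogeneity in each layer, with high probability,
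\begin{equation}
\label{eq:scalar}
\|g\|_\mu^2\le2\|g\|_N^2+N^{\eps-1}\prod_{l=1}^L\|U_l\|_{HS}^2
\end{equation}
for all $U_1,\dots,U_L$, of any sizes and norms.

Write $\Phi$ without biases by setting
\[
U_l=\begin{pmatrix}W_l&b_l\\0&1\end{pmatrix}\quad(l<L),\qquad U_L=(W_L,\ b_L).
\]
Then $\|U_l\|_{HS}^2\le2B$. Apply \eqref{eq:scalar} to each coordinate of $\Phi$ in an orthonormal basis of $\Y$, and sum. The squared norms of the corresponding rows of $U_L$ add up to $\|U_L\|_{HS}^2$, which proves the lemma.
\end{proof}

\end{document}
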